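\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{The Maximal Safe Control Envelope for Cooperative Adaptive Cruise Control of Double-Integrator Vehicles under Unreliable Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative adaptive cruise control (CACC) can shorten the gaps between vehicles only as far as its safety certificate allows. Da Silva and Lin certified a control envelope under bounded delay and packet loss. Their condition is only sufficient, and in a long outage it treats the leader as standing still. We determine the largest safe envelope for double-integrator vehicles. The follower knows its own state, decides at bounded intervals, and receives bounded-error readings that may be delayed, lost or reordered. If the readings carry time stamps, the envelope is one inequality against a single worst-case leader, which is computed exactly in linear time. Without stamps, a constant-time recursion suffices if readings are exact, the range is measured at every decision, at most one packet is sampled and delivered within each cycle, and the leader's acceleration has no upper bound. For general unstamped records the test is coNP-hard. For periodic sensing we bound the smallest certifiable cruising gap from both sides, exactly when the leader's acceleration has no upper bound. With equal brakes, this gap grows at most linearly with speed even if every packet is lost.
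\end{abstract}

\section{Introduction}

The capacity of a highway depends on how closely vehicles can follow one another without risking a collision. Cooperative Adaptive Cruise Control (CACC) reduces this distance by combining a range sensor with speed packets sent by the vehicle ahead. Both sources are imperfect, and any conservatism in the way a safety certificate treats them is paid for in road space.

Earlier certificates fall into two groups. The first takes the state of the leader as known. It includes the game-theoretic safe sets of \cite{lygeros}, the controllers verified in differential dynamic logic in \cite{loos11,loos13}, and the safe distance of \cite{rss}, whose optimality was verified in \cite{strauss}.

The second group allows imperfect information. Da Silva and Lin \cite{source} verified a control envelope under bounded delay and arbitrary packet loss, with an exact range sensor. The online verification methods of \cite{althoff,mair} check a fail-safe trajectory, and \cite{mair} covers measurement intervals, unequal brakes and communication failures. These conditions are sufficient for safety. For order preserving systems, \cite{hafner,ghaemi} give necessary and sufficient conditions in terms of a given set of possible states. To obtain a maximal CACC envelope from that principle, one must still find exactly what a history of noisy and late readings implies about the leader.

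In this paper we carry out that step. Our main result, Theorem~\ref{thm:main}, is an envelope for double-integrator vehicles that contains every safe controller and no unsafe one. It reduces to a single inequality when readings are time-stamped. It also does so for the unstamped sensors of \cite{source} when control cycles are longer than the delay bound.
\begin{itemize}
\item Unlike \cite{source}, our condition is necessary as well as sufficient. It needs no delay bound, no exact sensor and no relation between the braking limits. It contains the envelope of \cite{source}, and in Example~\ref{ex:outage} it lowers the gap required during an outage from $60.0$\,m to $4.5$\,m with the same sensors.
\item Unlike \cite{strauss}, maximality holds under imperfect information. Unlike \cite{althoff,mair}, no controller with the same information can safely do more. Those two works treat richer vehicle dynamics than we do.
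\item Unlike the linear program of \cite{haimovich}, which encloses the derivatives consistent with noisy samples, our estimate is exact for every time-stamped record and also uses speed readings. We adapt to continuous time the monotone boundaries and lazy updates that \cite{durfee} introduced for fitting discrete sequences. We also show that the exact test is coNP-hard for general unstamped records.
\item Theorem~\ref{thm:gap} bounds the cruising gap of all safe controllers under periodic sensing. The bound is exact when, as in \cite{source}, the leader's acceleration has no upper limit.
\end{itemize}
Our proofs are conventional ones and, in contrast to that of \cite{source}, have not been machine-checked.

Section~\ref{sec:model} states the problem. Sections~\ref{sec:safe} and~\ref{sec:ghost} construct the envelope, and Section~\ref{sec:verif} verifies it. Section~\ref{sec:gap} derives the cruising gap, and Section~\ref{sec:concl} closes with open questions.

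\section{System Model and Problem Formulation}\label{sec:model}

A follower drives behind a leader in one lane, at gap $d=x_l-x_f$. As in \cite{source}, the follower is responsible only for keeping $d>0$. We write $z_+=\max\{z,0\}$.

A \emph{leader motion} has a speed $v_l\ge0$ on $[0,\infty)$ and a position $x_l(t)=x_l(0)+\int_0^t v_l$, with
\begin{equation}\label{eq:leader}
-B(t-s)\le v_l(t)-v_l(s)\le A_l(t-s),\quad s<t.
\end{equation}
Here $B>0$ and $A_l\in(0,\infty]$. The model of \cite{source} has no upper bound on the leader's acceleration. We represent this by $A_l=\infty$, which admits upward jumps of speed as limiting behavior. Our leader may change its acceleration at any time, rather than once per cycle, and maximality always refers to the class \eqref{eq:leader}. This class is convex, and two motions may be joined at a time at which their states agree.

The follower decides at times $0\le t_0\le t_1\le\cdots$, where $t_{k+1}-t_k\le\epsilon$ and $t_k\to\infty$. It knows the time and its own state. At $t_k$ it issues a command $a\in[-b,A]$, where $A>0$ and $b>0$ is the strongest deceleration it can rely on. Its speed $v_f=x_f'$ is continuous and, until $t_{k+1}$, satisfies
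\begin{equation}\label{eq:follower}
0\le v_f(t_k+s)\le (v_f(t_k)+as)_+ .
\end{equation}
Thus it may brake harder than commanded. Equality on the right is called \emph{exact actuation}.

\begin{defn}[Readings]
A \emph{range reading} $(s,X)$ asserts that $x_l(s)$ lies in the compact interval $X$. A \emph{speed reading} $(W,J)$ asserts that $v_l(s)$ lies in the closed interval $J$ for some $s$ in the compact time window $W$. It is \emph{stamped} if $W$ is a single point.
\end{defn}

A radar sample gives a range reading because $x_f$ is known. A packet with value $w$, received at time $t$ after an unknown delay of at most $\tau$, gives the reading $([t-\tau,t],\{w\})$.

The \emph{record} $R_k$ is the finite set of readings received by $t_k$. They are true of the actual leader and concern times in $[0,t_k]$. We assume that $R_0$ contains a range reading at time $0$. Nothing else is assumed about delay, loss or order of arrival. The \emph{information set} $K_k$ consists of the states $(x_l(t_k),v_l(t_k))$ of all leader motions consistent with $R_k$.

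A controller maps the follower's history to commands. The environment chooses the leader motion, the decision times, the readings and the actuation. Given $t_0$, $R_0$ and the follower's initial state, a controller is \emph{safe} if $d(t)>0$ for all $t\ge t_0$ in every run.

\begin{problem}\label{prob}
Given $\epsilon$, $A$, $b$, $B$ and $A_l$, find an initial condition $\mathcal C$ that holds exactly when a safe controller exists, and a condition $\mathcal S$ on commands that is obeyed by exactly the safe controllers. Evaluate these conditions from the record.
\end{problem}

We first express both conditions through $K_k$, then replace $K_k$ by one state, and finally assemble the verification.

\section{The Safe Condition $\mathcal S$ and the Loop Invariant}\label{sec:safe}

Let $\beta(u,T)=\int_0^T(u-Br)_+\,dr$. By \eqref{eq:leader}, a leader that goes from speed $u$ to speed $w$ in time $T>0$, covering distance $D$, satisfies
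\begin{equation}\label{eq:basic}
w\ge(u-BT)_+,\qquad \beta(u,T)\le D\le wT+\tfrac12BT^2 .
\end{equation}

A follower with speed $v$ that applies $a$ for time $\epsilon$ and then brakes has the speed profile
\[
q_a(r)=\begin{cases}(v+ar)_+,& r\le\epsilon,\\
\big((v+a\epsilon)_+-b(r-\epsilon)\big)_+,& r>\epsilon.\end{cases}
\]
The most ground that it gains on a leader braking from speed $u$ is
\[
G(v,u,a)=\max_{s\ge0}\int_0^s\big[q_a(r)-(u-Br)_+\big]\,dr .
\]
The integrand is piecewise linear with at most three breakpoints, and it eventually vanishes. Hence $G$ takes a constant number of operations to evaluate. It is nonincreasing in $u$ and nondecreasing in $a$.

If $b\le B$, the integrand is nondecreasing until the leader stops and nonnegative afterwards. The maximum is then taken at $s=0$ or after both vehicles have stopped, so
\begin{equation}\label{eq:G}
G(v,u,a)=\Big(P(v,a)-\frac{u^2}{2B}\Big)_+ .
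\end{equation}
Here $P(v,a)=\int_0^\infty q_a$, which for $v+a\epsilon\ge0$ is the familiar expression \cite{loos11}
\[
P(v,a)=\frac{v^2}{2b}+\Big(\frac ab+1\Big)\Big(\frac a2\epsilon^2+\epsilon v\Big).
\]

\begin{defn}[Envelope]
The command $a$ is \emph{permitted} at $t_k$ if
\[
\mathcal S_k(a)\equiv\ \forall(x,u)\in K_k:\ x-x_f(t_k)>G(v_f(t_k),u,a).
\]
The initial condition is $\mathcal C\equiv\mathcal S_0(-b)$.
\end{defn}

The next two lemmas use the extreme-input argument for order preserving systems \cite{hafner,ghaemi}. The first shows that $\mathcal S_k(-b)$ is a loop invariant.

\begin{lem}\label{lem:inv}
If a permitted command $a$ is issued at $t_k$, then $d>0$ on $[t_k,t_{k+1}]$ and $\mathcal S_{k+1}(-b)$ holds.
\end{lem}
\begin{proof}
By \eqref{eq:basic} and $\mathcal S_k(a)$, every motion consistent with $R_k$ satisfies
\begin{equation}\label{eq:ahead}
x_l(t_k+s)>x_f(t_k)+\int_0^s q_a\quad\text{for all }s\ge0 .
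\end{equation}
Let $h=t_{k+1}-t_k$. For $s\le h$ the right side is at least $x_f(t_k+s)$, which proves the first claim.

Now take $(x,u)\in K_{k+1}$, and let a motion that realizes it brake fully from $t_{k+1}$ on. This motion is consistent with $R_k$. Since $q_a$ decreases at rate at most $b$ and $q_a(h)\ge v_f(t_{k+1})$, we have $q_a(h+r)\ge(v_f(t_{k+1})-br)_+$. Hence \eqref{eq:ahead} gives
\[
x+\beta(u,s)>x_f(t_{k+1})+\int_0^s(v_f(t_{k+1})-br)_+\,dr
\]
for all $s\ge0$, which is $\mathcal S_{k+1}(-b)$.
\end{proof}

\begin{lem}\label{lem:nec}
Suppose that the command $a$ issued at $t_k$ is not permitted, that $t_{k+1}=t_k+\epsilon$, and that actuation is exact from $t_k$ on. Then some motion consistent with $R_k$ has $d(t)\le0$ at some $t\ge t_k$, whatever readings and commands follow.
\end{lem}
\begin{proof}
There are $(x,u)\in K_k$ and $s\ge0$ with $x+\beta(u,s)\le x_f(t_k)+\int_0^sq_a$. Let a motion that realizes $(x,u)$ brake fully from $t_k$ on. All later commands are at least $-b$, so $v_f(t_k+r)\ge q_a(r)$ for all $r\ge0$. Thus $d(t_k+s)\le0$.
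\end{proof}

\section{The Ghost Leader $(x_g,v_g)$}\label{sec:ghost}

The condition $\mathcal S_k$ quantifies over infinitely many motions. In \cite{source}, a ghost vehicle bounds the leader from below. For an exact test, the ghost must also be a state that the leader could really have.

\begin{defn}[Ghost]
A \emph{ghost} is a state $(x_g,v_g)\in K_k$ with $x_g\le x$ and $v_g\le u$ for all $(x,u)\in K_k$.
\end{defn}

Below, an operation is an arithmetic operation, a comparison or a square root.

\subsection{Stamped readings}

Call a convex set a \emph{band} if it has the form
\[
\{(x,u):u\in I,\ \varphi(u)\le x\le\psi(u)\},
\]
where $I\subseteq[0,\infty)$ is a nonempty closed interval with ends $m\le M\le\infty$, and $\varphi\le\psi$ are continuous nondecreasing real functions on $I$. A band has the least element $(\varphi(m),m)$. Bands are the continuous-time counterpart of the positively sloped polygons of \cite{durfee}.

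\begin{prop}\label{prop:stamped}
If all speed readings are stamped, then $K_k$ is a band, so the ghost exists. For $n$ readings sorted by time, it is computed in $O(n)$ operations.
\end{prop}
\begin{proof}
We sweep through time, keeping the set of states consistent with the readings passed so far. The sweep starts at time $0$ from the band $X\times[0,\infty)$, ends at $t_k$, and uses two kinds of steps. Both preserve convexity, and the actual leader keeps the set nonempty.

\emph{Reading.} Intersecting with $[x^-,x^+]\times J$, where one factor is the whole line, replaces $I$ by
\[
\{u\in I\cap J:\ \varphi(u)\le x^+,\ \psi(u)\ge x^-\}.
\]
This is a closed interval. The boundaries become $\max\{\varphi,x^-\}$ and $\min\{\psi,x^+\}$, so the result is a band.

\emph{Flow for a time $h>0$.} The final speed $w$ must satisfy $(m-Bh)_+\le w\le M+A_lh$. For such $w$ and $0\le s\le h$, put
\begin{align*}
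\nu_w(s)&=\max\{0,\ m-Bs,\ w-A_l(h-s)\},\\
\mu_w(s)&=\min\{M+A_ls,\ w+B(h-s)\},
\end{align*}
with $\infty\cdot0=0$. Both profiles are nonnegative, obey \eqref{eq:leader}, start in $I$ and end at $w$. By \eqref{eq:leader}, every profile with these properties lies between them. Since $\varphi$ and $\psi$ are nondecreasing, the final position lies between
\begin{align*}
\tilde\varphi(w)&=\varphi(\nu_w(0))+\textstyle\int_0^h\nu_w,\\
\tilde\psi(w)&=\psi(\mu_w(0))+\textstyle\int_0^h\mu_w .
\end{align*}
Both values are attained, and by convexity so is every value between them. They are continuous and nondecreasing in $w$, so the result is again a band.

\emph{Cost.} We show that the boundaries are piecewise quadratic and can be updated lazily, as in \cite{durfee}. For $w\ge m+A_lh$ and for $w\le M-Bh$, respectively,
\begin{align*}
\tilde\varphi(w)&=\varphi(w-A_lh)+wh-\tfrac12A_lh^2,\\
\tilde\psi(w)&=\psi(w+Bh)+wh+\tfrac12Bh^2 .
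\end{align*}
For the remaining $w$ we have $\nu_w(0)=m$ and $\mu_w(0)=M$, respectively. There the integrals give at most two new quadratic pieces at the left end of $\tilde\varphi$, and one at the right end of $\tilde\psi$. Old pieces that leave the speed range are dropped. If $A_l=\infty$, these include all old pieces of $\varphi$.

All surviving pieces of a boundary therefore undergo the same map $f(w)\mapsto f(w-c_1)+c_2w+c_3$. These maps form a three-parameter group. Store the pieces of each boundary in a double-ended queue, together with the accumulated map. Then an end piece can be read or inserted in $O(1)$ operations.

By monotonicity, a reading step only deletes pieces from the ends, shortens $O(1)$ pieces by solving quadratic equations, and adds at most one constant piece to each boundary. In total $O(n)$ pieces are created, and each is deleted at most once.
\end{proof}

A late packet is handled by inserting it at its stamp and repeating the sweep.

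\subsection{Exact range and unstamped packets}

Without stamps, the consistent motions need not form a convex set. For the sensors of \cite{source}, the ghost can nevertheless be found by a scalar recursion.

\begin{defn}[Exact-range architecture]\label{def:exact}
Here $A_l=\infty$ and $t_0=0$. The record $R_0$ gives $x_l(0)$ and a lower bound $u_0\ge0$ on $v_l(0)$. Every cycle is longer than the delay bound $\tau$. At each $t_k$ with $k\ge1$, the record gains the exact position $x_l(t_k)$ and at most one packet $([t_k-\tau,t_k],\{w\})$.
\end{defn}

Write $h=t_k-t_{k-1}$, $D=x_l(t_k)-x_l(t_{k-1})$ and $u=u_{k-1}$. If no packet arrives, set
\[
u_k=(D/h-Bh/2)_+ .
\]
Otherwise, let $\Theta$ be the set of ages $\theta\in[0,\tau]$ with
\[
w\ge u-B(h-\theta),\qquad \beta(u,h-\theta)+\beta(w,\theta)\le D .
\]
Put $E=wh+\frac12Bh^2-D$ and
\[
\rho(\theta)=\big(w-B\theta+(Bh-E/\theta)_+\big)_+,\quad\theta>0 .
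\]
Let $\rho(0)=w$ if $E\ge0$, and $\rho(0)=\infty$ if $E<0$. Set $u_k=\min_{\Theta}\rho$.

\begin{prop}\label{prop:exact}
In the exact-range architecture the ghost is $(x_l(t_k),u_k)$, and each update takes $O(1)$ operations.
\end{prop}
\begin{proof}
For $A_l=\infty$, the conditions \eqref{eq:basic} are also sufficient for a motion to exist. Indeed, braking and then jumping to $w$ gives the smallest $D$. Jumping at once and then braking gives the largest $D$. Convex combinations give the values between.

We use induction on $k$. All consistent motions have the same position at $t_{k-1}$, and the new readings concern later times. Any continuation from a speed above $u$ is also a continuation from $u$, by an upward jump. So we may assume that the speed at $t_{k-1}$ is $u$.

Without a packet, \eqref{eq:basic} shows that the least final speed is $\max\{0,u-Bh,D/h-Bh/2\}$. The middle term is redundant, since $D\ge\beta(u,h)\ge uh-Bh^2/2$.

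With a packet of age $\theta>0$, apply \eqref{eq:basic} before and after its sampling time. A final speed $u'$ is possible exactly when $\theta\in\Theta$, $u'\ge(w-B\theta)_+$ and
\[
D\le w(h-\theta)+\tfrac12B(h-\theta)^2+u'\theta+\tfrac12B\theta^2 .
\]
The last two inequalities together say that $u'\ge\rho(\theta)$. Age $0$ is possible exactly when $0\in\Theta$ and $E\ge0$, and then $u'=w$. At least one age is possible, because the record is true.

The function $\beta(u,h-\theta)+\beta(w,\theta)$ is concave in $\theta$ and has at most three quadratic pieces. Hence $\Theta$ is a union of at most two closed intervals, which are found in $O(1)$ operations. If $E\le0$, then $\rho$ is nonincreasing for $\theta>0$. If $E>0$, then $\rho$ is the positive part of a continuous function that is concave on each side of $E/(Bh)$. So the minimum is attained at $E/(Bh)$ or at one of the at most four endpoints of $\Theta$.
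\end{proof}

\subsection{General unstamped records}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time exact test covers all records, even when the packets are exact and share a delay bound.

\begin{prop}\label{prop:hard}
Let $A_l=B=b=1$ and $\tau=\epsilon=3$. Deciding $\mathcal S_0(0)$ from rational data is coNP-hard. This holds even for consistent records that satisfy $\mathcal C$ and consist of three range readings and exact packets with windows of length $\tau$.
\end{prop}
\begin{proof}
Partition into two parts of equal sum and equal cardinality is NP-complete \cite[problem SP12]{gj}. Add to every item an integer $N$ larger than the total. It follows that, for integers $p_1,\dots,p_n\in[N,2N]$, it is NP-hard to decide whether $\sum\sigma_ip_i=0$ for some signs $\sigma_i=\pm1$.

Let $\gamma=1/(2N)$. In polynomial time, choose rationals $c_i\in[1,3/2]$ with $|c_i^2-p_i/N|<\gamma/n$. Then $z=\sum\sigma_ic_i^2$ satisfies $|z|\le\gamma$ exactly when $\sum\sigma_ip_i=0$.

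We describe packets by values of $y=v_l-2$, which is $1$-Lipschitz. A \emph{tent} on $[s,s+8]$ consists of the value $0$ in the window $[s,s+3]$, the value $4$ in $[s+1,s+4]$, and the value $0$ in $[s+5,s+8]$. These force $y(s)=0$, $y(s+4)=4$ and $y(s+8)=0$. The integral of $y$ over a tent is therefore $16$.

A \emph{block} with parameter $c\in[1,3/2]$ occupies an interval $[s,s+6c]$ between two tents. It has both values $\pm c$ in the window $[s+3c-3,s+3c]$, and both again in $[s+3c,s+3c+3]$. Starting from $0$, it takes time at least $3c$ to visit both values. Apply this forwards from $s$ and backwards from $s+6c$. Exactly two profiles remain: they have slopes $\pm1$ and pass through $\sigma c,-\sigma c,\sigma c$ at times $s+c,s+3c,s+5c$, with $\sigma=\pm1$. The integral of $y$ over the block is $\sigma c^2$.

Starting at time $0$, alternate $n+1$ tents with blocks $c_1,\dots,c_n$, and let $T$ be the end time. Put $\bar x=2T+16(n+1)$, $L=4n$ and $t_0=T+L$. The range readings are
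\begin{gather*}
x_l(0)=0,\qquad x_l(T)-\bar x\in[-3n,\gamma],\\
x_l(t_0)=\bar x+2L+L^2/4-\gamma .
\end{gather*}
We have $x_l(T)=\bar x+z$ and $|z|\le3n$. So the last two readings say that $z\le\gamma$ and
\[
\int_T^{t_0}y=L^2/4-\gamma-z .
\]
For $z\le\gamma$ this value lies in $[0,L^2/2]$, and $y(T+r)=\lambda r$ realizes it for some $\lambda\in[0,1]$. Some choice of signs has $z\le0$, so the record is consistent.

A motion can end with $y(t_0)\le0$ exactly when the integral is at most $L^2/4$. Indeed, $y(t_0)\le0$ implies $y(T+r)\le\min\{r,L-r\}$, and multiples of this profile realize all values in $[0,L^2/4]$. Hence $K_0$ contains a speed at most $2$ exactly when some signs give $|z|\le\gamma$.

Give the follower speed $2$ and gap $6$ at $t_0$. By \eqref{eq:G}, $G(2,u,-1)\le2$, so $\mathcal C$ holds. Moreover, $G(2,u,0)=(8-u^2/2)_+$ is below $6$ exactly when $u>2$. Thus $\mathcal S_0(0)$ holds exactly when no partition exists.
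\end{proof}

A packet $([t-\tau,t],[w^-,w^+])$ can always be weakened to the stamped reading $v_l(t)\in[w^--B\tau,\,w^++A_l\tau]$. Proposition~\ref{prop:stamped} then gives an envelope that is safe, although it need not be maximal.

\section{Verification of the Envelope}\label{sec:verif}

The preceding steps combine into the answer to Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Consider the model of Section~\ref{sec:model}, with any $\epsilon,A,b,B>0$ and $A_l\in(0,\infty]$.
\begin{enumerate}
\item If $\mathcal C$ holds and only permitted commands are issued, then $-b$ is permitted at every decision and $d(t)>0$ for all $t\ge t_0$.
\item Every safe controller issues only permitted commands. If $\mathcal C$ fails, no controller is safe.
\item If all speed readings are stamped, or in the exact-range architecture, the ghost exists and
\[
\mathcal S_k(a)\iff x_g-x_f(t_k)>G(v_f(t_k),v_g,a).
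\]
The test takes $O(n)$ operations for $n$ sorted readings in the first case, and $O(1)$ operations per decision in the second.
\item In the setting of \cite{source}, the initial condition of that paper implies $\mathcal C$, and every run of its envelope uses only permitted commands.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:inv} by induction.

For part 2, suppose that in some run a controller issues a command that is not permitted at $t_k$. Replace the leader by the motion of Lemma~\ref{lem:nec}, and keep the decision times, the readings and the follower's motion up to $t_k$. The history is unchanged, so the controller issues the same command. Continuing as in that lemma violates safety. If $\mathcal C$ fails, no command is permitted at $t_0$, because $G$ is nondecreasing in $a$.

Part 3 follows from Propositions~\ref{prop:stamped} and~\ref{prop:exact}, because $G$ is nonincreasing in $u$.

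For part 4, recall that \cite{source} has $b\le B$ and measures $d$ exactly at each decision. It uses the bound $\bar u=(w-B\theta)_+$, where $w$ is the last received speed and $\theta$ is an upper bound on its age. We enter its initial premise $v_l\ge\bar u$ in $R_0$. By \eqref{eq:basic}, every speed in $K_k$ is then at least the current $\bar u$.

Its initial condition gives $d>0$ and $d>v_f^2/(2b)-\bar u^2/(2B)$, which imply $\mathcal C$ by \eqref{eq:G}. Suppose that all commands before $t_k$ were permitted. Then $\mathcal S_k(-b)$ holds and $d(t_k)>0$. By \eqref{eq:follower}, the braking and standstill modes of \cite{source} are executions of the command $-b$. Its driving modes execute a command $a=\max\{a_f,-b\}\le A$, where $a_f$ is the chosen acceleration, and they require
\begin{equation}\label{eq:old}
d>P(v_f,A)-\bar u^2/(2B).
\end{equation}
Together with $d>0$, this gives $d>G(v_f,\bar u,A)\ge G(v_f,u,a)$ for every speed $u$ in $K_k$.
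\end{proof}

The proof of part 2 also applies when the environment must respect fixed error bounds and delivery guarantees, as in Definition~\ref{def:exact} and in the next section. Any consistent motion could have produced the same record under those rules, and Lemma~\ref{lem:nec} does not depend on later readings.

\section{The Cruising Gap $d^*$}\label{sec:gap}

We now ask how closely one can follow a leader that happens to cruise, with $x_l(t)=vt$ and $v>0$. Decisions are taken at consecutive multiples of $\epsilon$. At every multiple of $\epsilon$ from time $0$ on, the range is measured with error at most $\delta$ and is available at once. At the same times the leader sends a stamped packet with speed error at most $\eta$. At each decision, the newest packet received has age at most $\alpha$. Here $\alpha$ is a multiple of $\epsilon$, or $\alpha=\infty$ if all packets may be lost. Define
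\begin{align*}
\kappa(\delta)&=\min_{j=1,2,\dots}\Big(\frac{2\delta}{j\epsilon}+\frac{Bj\epsilon}{2}\Big),\\
\Delta(\delta,\eta)&=\min\{v,\ \eta+B\alpha,\ \kappa(\delta)\},\\
d^*(\delta,\eta)&=\delta+G\big(v,\,v-\Delta(\delta,\eta),\,0\big).
\end{align*}
We take $t_0\ge j\epsilon$ for a minimizer $j$ of each of $\kappa(\delta)$ and $\kappa(2\delta)$, and $t_0\ge\alpha$ if $\alpha$ is finite.

The constant $\kappa$ is the optimal differentiation error found in \cite{haimovich}, whose lower bound also ends with a parabolic arc like the one below. The inequality of arithmetic and geometric means, and rounding $2\sqrt{\delta/B}$ up to a positive multiple of $\epsilon$, give
\begin{equation}\label{eq:kappa}
2\sqrt{B\delta}\le\kappa(\delta)\le2\sqrt{B\delta}+B\epsilon/2 .
\end{equation}

\begin{lem}\label{lem:witness}
Let $t$ be a decision time and $\Delta=\Delta(\delta,\eta)$. Consider motions with $|x_l(s)-vs|\le\delta$ at all sampling times $s\le t$.
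\begin{enumerate}
\item If $|v_l(s)-v|\le\eta$ for some $s\in[t-\alpha,t]$, or if $\alpha=\infty$, then $x_l(t)\ge vt-\delta$ and $v_l(t)\ge v-\Delta$.
\item If $A_l=\infty$, one such motion ends in the state $(vt-\delta,v-\Delta)$ and has $|v_l(s)-v|\le\eta$ at all sampling times $s\le t-\alpha$. For finite $A_l$, this holds with $\kappa(\delta)$ replaced by $2\sqrt{B\delta}$ in $\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:basic}, $v_l(t)\ge v-\eta-B\alpha$. Also $vT-2\delta\le v_l(t)T+BT^2/2$ for $T=j\epsilon\le t$. Together with $v_l(t)\ge0$, these prove part 1.

For part 2, put
\begin{gather*}
e(r)=-\delta+\Delta r-\tfrac12Br^2,\\
r^*=\min\big\{\epsilon\lceil\Delta/(B\epsilon)\rceil,\ 2\Delta/B\big\}.
\end{gather*}
Let $x_l(t-r)=v\cdot(t-r)+e(\min\{r,r^*\})$. The speed at time $t-r$ is $v$ for $r\ge r^*$, and $v-\Delta+Br$ for $r<r^*$. It is nonnegative, and its only possible jump is upward because $r^*\ge\Delta/B$.

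We have $e\ge-\delta$ on $[0,2\Delta/B]$, and $e(j\epsilon)\le\delta$ for all $j$ because $\Delta\le\kappa(\delta)$. Moreover, either $r^*$ is a multiple of $\epsilon$ or $e(r^*)=-\delta$. So the position constraints hold. If $\alpha\le j\epsilon<r^*$, then $j\epsilon<\Delta/B$, and the speed deficit $\Delta-Bj\epsilon$ lies in $[0,\eta]$. So the speed constraints hold.

For finite $A_l$, use the modified $\Delta$ and $r^*=\Delta/B$. This motion never accelerates. On $[0,r^*]$ we have $-\delta\le e\le-\delta+\Delta^2/(2B)\le\delta$, and the speed constraints hold as before.
\end{proof}

\begin{thm}\label{thm:gap}
In the setting of this section, let $A_l=\infty$.
\begin{enumerate}
\item A follower at speed $v$ and gap $d$ is permitted to hold its speed at every decision, for all errors and delivery patterns, if and only if $d>d^*(2\delta,2\eta)$.
\item Let $b\le B$. Suppose that the errors happen to be zero, every packet is delayed by exactly $\alpha$, and actuation is exact. Then every gap above $d^*(\delta,\eta)$ can be held, and every safe controller that keeps the gap bounded has
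\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n d(t_k)\ge d^*(\delta,\eta).
\]
\end{enumerate}
For finite $A_l$, the sufficiency claims are unchanged, and the lower bounds hold with the function $\kappa$ replaced by $\delta\mapsto2\sqrt{B\delta}$.
\end{thm}
\begin{proof}
A consistent motion differs from the actual one by at most $2\delta$ at each range reading and $2\eta$ at each speed reading. Part 1 of Lemma~\ref{lem:witness}, with doubled bounds, therefore gives sufficiency in part 1.

For necessity, take the motion of part 2 of that lemma at $t_0$, again with doubled bounds. Delay every packet by $\alpha$, and let each sensor report the midpoint between this motion and the cruising one. Both motions are then consistent with $R_0$, so $\mathcal S_0(0)$ requires $d>d^*(2\delta,2\eta)$.

In part 2, Lemma~\ref{lem:witness} shows that the ghost at $t_k$ is $(vt_k-\delta,v-\Delta)$, which gives the first claim. By Theorem~\ref{thm:main}, a safe controller issues a permitted command $a$. Hence
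\begin{align*}
x_f(t_{k+1})+\frac{v_f(t_{k+1})^2}{2b}&=x_f(t_k)+P(v_f(t_k),a)\\
&<vt_k-\delta+\frac{(v-\Delta)^2}{2B}.
\end{align*}
By \eqref{eq:G}, $d^*(\delta,\eta)=\delta+v\epsilon+v^2/(2b)-(v-\Delta)^2/(2B)$. Therefore
\begin{equation}\label{eq:avg}
d(t_{k+1})>d^*(\delta,\eta)+\frac{v_f(t_{k+1})^2-v^2}{2b}.
\end{equation}
The speed $v_f$ is convex on each cycle, so the distance covered in it is at most $\epsilon(v_f(t_k)+v_f(t_{k+1}))/2$. A bounded gap thus forces $\liminf\frac1n\sum_{k=1}^nv_f(t_k)\ge v$. Averaging \eqref{eq:avg} and applying Jensen's inequality proves the bound.

The lower bounds use only the motion in part 2 of Lemma~\ref{lem:witness}, and sufficiency uses only part 1. This gives the statement for finite $A_l$.
\end{proof}

For $b=B$ and any $\alpha$, \eqref{eq:G} and \eqref{eq:kappa} give
\[
d^*(2\delta,2\eta)\le2\delta+v\Big(\tfrac32\epsilon+\sqrt{8\delta/B}\Big).
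\]
A constant time headway and a fixed margin are thus certified even if no packet ever arrives. In that situation \eqref{eq:old} demands more than $v^2/(2b)$.

\begin{example}\label{ex:outage}
Let $v=30$\,m/s, $b=B=8$\,m/s$^2$, $A=2$\,m/s$^2$, $A_l=\infty$ and $\epsilon=0.1$\,s, with the exact range sensor of \cite{source}. After $3.75$\,s without a packet we have $\bar u=0$, and \eqref{eq:old} lets the follower hold its speed only at gaps above $60.01$\,m. The exact threshold with no packets is $4.49$\,m. In particular, the inclusion in part 4 of Theorem~\ref{thm:main} is strict.
\end{example}

\begin{example}
Keep these values, but let $\delta=0.1$\,m and $\eta=0$. The threshold in part 1 of Theorem~\ref{thm:gap} is $12.30$\,m without communication and $6.16$\,m for $\alpha=0.1$\,s. In general, a delivery guarantee leaves this threshold unchanged once $2\eta+B\alpha\ge\kappa(2\delta)$. Here this happens for $\alpha\ge0.4$\,s.
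\end{example}

\section{Conclusion}\label{sec:concl}

We have determined the maximal safe envelope for a double-integrator follower that knows its own state and receives bounded-error readings over an arbitrary network. For stamped readings, and for the exact-range architecture, one ghost leader gives an exact and efficient test. For general unstamped records the test is coNP-hard. The same envelope quantifies how range accuracy and packet age limit the cruising gap of every safe controller.

It remains open whether the exact test is tractable with a noisy range reading and one unstamped packet in every cycle. Further tasks are to include drag, road grade and actuator lag, and to mechanize the proofs in differential dynamic logic.

\end{document}
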